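# A Symmetry Proof for Parallel Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinstädtler, Schulz, Sitchinava and Walliser showed that the local max algorithm, with fresh uniform weights in every round, finds a maximal hypergraph matching in $O(\log\log\Delta\log m)$ time and $O(\kappa\log m)$ work w.h.p. on the Sum-CRCW PRAM. Here $m$ is the number of edges, $\Delta$ the maximum degree and $\kappa$ the total edge size. We give a short, self-contained proof. Its core is that shuffling the weights around an edge does not change which of its neighbors see a larger weight than it does. Their CREW bound follows as well. Their $O(\kappa)$ work bound does not hold for the algorithm for which it is stated. We prove it for a modified algorithm, assuming unit-cost arithmetic on random reals. A second modification needs no maximum finding and runs in $O(\log m)$ time w.h.p. on the Sum-CRCW PRAM.

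**Keywords:** hypergraph matching · PRAM · Luby's algorithm.

## 1 Introduction

We give a simpler analysis of the local max algorithm for hypergraph matching. In each round, this algorithm draws random edge weights, matches every edge that outweighs all edges it intersects, and discards the neighbors of the matched edges. The main theorem of Reinstädtler et al. [1] bounds its time and work on a CRCW PRAM. Their proof invokes two earlier results: the round bound for Luby's algorithm [2] and parallel maximum finding [3].

The simplest proof of the round bound that we know is due to Métivier et al. [4]. It introduces an event for every ordered pair of neighbors and bounds its probability in terms of two degrees. It then shows that these events count no deletion more than twice, and adds up the resulting fractions.

**Our Contribution.** We prove the main theorem of [1], for the same algorithm and with the same bounds, without citing any other result (Theorem 1). For the round bound, we orient each pair of neighbors towards the one that sees the larger weight. At most half of the ordered pairs point upwards, and symmetry does the rest. This removes the pair events, the degree estimates and the correction for overcounting. The whole proof consists of Claims 1 and 2.

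The same argument gives three further results, none of which is needed for Theorem 1.

- It yields the CREW bound of [1] (Theorem 2).
- Theorem 3 of [1] claims $O(\kappa)$ work and $O((\log m+\log n)\log m)$ time w.h.p. on the CREW PRAM, where $n$ is the number of vertices. The work bound fails for the algorithm given there (Proposition 1). We prove both bounds for a modified algorithm, assuming unit-cost arithmetic on random reals (Theorem 3).
- With heavy-tailed weights and a majority rule, a Sum-CRCW round takes constant time, which removes the factor $\log\log\Delta$ (Theorem 4).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains the algorithms and their analysis. Section 5 supplies the data handling for Theorem 3, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Concepts

**Hypergraphs.** A hypergraph $H=(V,E)$ has $n$ vertices and $m\ge2$ nonempty edges, and no isolated vertices. We write $E[v]$ for the edges containing $v$, $\Delta$ for the maximum degree and $d$ for the maximum edge size. A *pin* is a pair $(v,e)$ with $v\in e$, and $\kappa$ is the number of pins. Thus $m,n\le\kappa\le mn$.

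**Matching.** A *matching* is a set of pairwise disjoint edges. A vertex is *covered* if it lies in an edge of the current matching, and an edge is *active* if none of its vertices is covered. The matching is *maximal* if no edge is active. For an active edge $e$, let $N(e)$ be the set of active edges that intersect $e$, **including $e$ itself**.

**Random Number Generation.** As in [1], a uniform random weight is drawn in constant time, and weights are distinct. We model them as reals in $[0,1]$. Theorems 1, 2 and 4 also hold with $O(\log m)$-bit weights. Theorem 3 uses unit-cost arithmetic and rounding on reals.

A bound holds *w.h.p.* if, for every constant $c$, it holds with probability at least $1-m^{-c}$, where the hidden constant may depend on $c$. Logarithms are binary and count as at least $1$ in running times.

### 2.2 Computational Models

A CREW PRAM allows concurrent reads but no concurrent writes. A Sum-CRCW PRAM adds up the values written concurrently to a cell. *Work* is the total number of operations. As in [1], the input lists the edges of each vertex and the vertices of each edge, and processors are assigned to the entries of these lists.

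## 3 Related Work

**Matching in Graphs.** Birn et al. [5] showed that local max removes a constant fraction of the edges of a graph per round in expectation. Blelloch et al. [6] obtained linear work from a single random order, processed in small prefixes. Fischer and Noever [7] proved that a single random order needs only logarithmically many rounds.

**Matching in Hypergraphs.** Ghaffari and Trygub [8] state $O(\log m)$ depth and $O(md\log m)$ work, charging constant depth per round. Blelloch and Brady [9] achieve $O(\kappa)$ *expected* work and $O(\log^2m)$ depth w.h.p. in a fork-join model with concurrent writes. Their proof relies on [7], which our proof of Theorem 3 does not need.

**Related Problems.** Local max is Luby's maximal independent set (MIS) algorithm on the line graph. The closest work to ours is the analysis of Métivier et al. [4], also presented in [10, Appendix A]. Our Claim 2 is essentially their halving lemma, and only its proof differs. Orienting pairs goes back to the classical analyses [2, 11], which orient by degree.

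The tournament in Claim 1 is that of Valiant [3] and Shiloach and Vishkin [12]. We choose its group sizes so that no preliminary sequential phase is needed.

Theorem 3 combines Claim 2 with known ideas. These are pieces small enough to afford a wasteful routine [6, 13], gradually rising sampling rates (see, e.g., [14]), and random priorities biased by a rate (see, e.g., [15]). Theorem 4 uses the classical fact that a heavy-tailed sum is often dominated by one term.

## 4 Algorithms for Hypergraph Matching

### 4.1 The Local Max Algorithm

Algorithm 1 is the algorithm of [1], with its bookkeeping omitted.

> **Algorithm 1 (local max).** While some edge is active, perform a round:
>
> 1. Every active edge $e$ draws a fresh uniform weight $w(e)$.
> 2. Every vertex $v$ finds the heaviest active edge $T[v]$ in $E[v]$, if there is one.
> 3. Every active edge $e$ with $T[v]=e$ for all $v\in e$ is matched and covers its vertices.
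> 4. Every edge with a covered vertex is marked inactive.

An edge $e$ is matched exactly when it is the heaviest edge of $N(e)$. Matched edges are therefore disjoint, and the final matching is maximal.

**Approximation Guarantee.** The factor $1/d$ follows from the usual charging argument. Charge each edge of an optimal matching to a matched edge that made it inactive. No edge is charged more than $d$ times, which settles the cardinality case. If the rounds use fixed input weights, the charged edge is also at least as heavy, which settles the weighted case. The time bounds below concern random weights.

### 4.2 Parallel Algorithms

**Sum-CRCW PRAM Algorithm.** We bound the cost of a round and then the number of rounds.

**Theorem 1.** *On the Sum-CRCW PRAM, Algorithm 1 computes a maximal matching in $O(\log\log\Delta\log m)$ time and $O(\kappa\log m)$ work w.h.p.*

**Claim 1.** *A round takes $O(\log\log\Delta)$ time and $O(\kappa)$ work.*

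*Proof.* Steps 1, 3 and 4 and the loop test take constant time and $O(\kappa)$ work, since a concurrent sum evaluates an AND or an OR.

For step 2, let $k=|E[v]|$. Give inactive edges weight $-1$ and break ties by position. Keep $E[v]$ cut into blocks of length $b$ whose maxima are known, starting from $(b,g)=(1,4)$. While $b<k$, merge the blocks in groups of $g$ by comparing all pairs of maxima in a group and summing the defeats of each. Then set $(b,g)\leftarrow(bg,g^2/2)$.

Iteration $i=0,1,\dots$ takes constant time and has $g=2^{2^i+1}$ and $g/b=4/2^i$. So there are $O(\log\log k)$ iterations, and iteration $i$ makes at most $\lceil k/b\rceil g\le8k/2^i$ comparisons. The work is $O(k)$ for $v$ and $O(\kappa)$ in total. ∎

**Claim 2.** *Let $\Phi=\sum_{e\text{ active}}|N(e)|$ be the number of ordered pairs of intersecting active edges. A round at least halves $\Phi$ in expectation.*

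*Proof.* Let $h(e)$ be the largest weight in $N(e)$, and let
$$S(e)=\{f\in N(e): h(f)>h(e)\}.$$

(i) *We always have $\sum_e|S(e)|\le\Phi/2$*, because $f\in S(e)$ and $e\in S(f)$ cannot both hold.

(ii) *If $e$ survives the round, then the heaviest edge $g$ of $N(e)$ lies in $S(e)$.* Otherwise $h(g)\le h(e)=w(g)$, so $g$ is matched and $e$ becomes inactive.

(iii) *Given $S(e)$, the edge $g$ is uniform in $N(e)$.* Indeed, $S(e)$ depends only on $h(e)$ and on the weights outside $N(e)$. Shuffling the weights inside $N(e)$ changes neither.

By (ii) and (iii), $e$ survives with probability at most $\mathbb E|S(e)|/|N(e)|$. By (i), the new value $\Phi'$ satisfies
$$\mathbb E\,\Phi'\le\sum_e|N(e)|\Pr[e\text{ survives}]\le\mathbb E\sum_e|S(e)|\le\Phi/2.\qquad∎$$

*Proof of Theorem 1.* Initially $\Phi\le m^2$, and $\Phi\ge1$ while an edge is active. By Claim 2 and Markov's inequality, more than $t$ rounds are needed with probability at most $m^22^{-t}$. Take $t=\lceil(c+2)\log m\rceil$ and apply Claim 1. ∎

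Weights from $\{1,\dots,m^2\}$, with ties broken by edge number, also suffice. They are distinct with probability at least $1/2$, and conditioned on this the proof of Claim 2 applies. Hence $\mathbb E\,\Phi'\le\frac34\Phi$.

**CREW PRAM Algorithm.** Only the cost of a round changes.

**Theorem 2.** *On the CREW PRAM, Algorithm 1 runs in $O((\log\Delta+\log d)\log m)$ time and $O(\kappa\log m)$ work w.h.p.*

*Proof.* Evaluate the maximum, AND or OR of each list by a balanced binary tree. Covering vertices needs only exclusive writes, as matched edges are disjoint. A round then takes $O(\log\Delta+\log d)$ time and $O(\kappa)$ work. The loop test takes $O(\log m)$ time, so we perform it only every $\lceil\log m\rceil$ rounds. ∎

**Work-Optimal CREW PRAM Algorithm.** Theorem 3 of [1] compacts the hypergraph after every round and asserts that its size falls geometrically. The quantity that falls geometrically is $\Phi$, however, and not the number of pins.

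**Proposition 1.** *Algorithm 1 with compaction does not use $O(\kappa)$ work on all hypergraphs, either in expectation or w.h.p.*

*Proof.* Balliu et al. [16] prove that no randomized distributed MIS algorithm has constant node-averaged complexity. That is, the expected round in which a node decides, averaged over the nodes, is unbounded over all graphs.

Given a graph $G$ with $m$ nodes, form one hyperedge per node, consisting of its incident edges in $G$ and enough private vertices to reach size $m$. Then $\kappa=m^2$, and Algorithm 1 is Luby's algorithm on $G$. Each round reads all $m$ pins of every active hyperedge. So the work is at least $\kappa$ times the average lifetime of a node, whose expectation is unbounded.

There are never more than $m$ rounds, so an $O(\kappa)$ bound w.h.p. would imply one in expectation. ∎

We repair the bound by letting a round touch only about $\kappa/\log m$ pins on average. Round $\kappa/\log m$ up to a power of two $B$, and round $\max\{|e|,\kappa/m\}$ up to a power of two $s(e)$. Then $\sum_es(e)\le4\kappa$, and $s$ takes at most $\log m+2$ values.

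Set aside the at most $4\log m$ edges with $s(e)>B$. Cut the others into batches $E_1,\dots,E_L$, such that all edges of $E_i$ have the same rounded size $s_i$, with $s_1\le\dots\le s_L$ and $|E_i|\le B/s_i$. Only the last batch of each size need be incomplete, so $L=O(\log m)$.

> **Algorithm 2.** Start with an empty pool $Q$.
>
> 1. For each stage $i=1,\dots,L$, add the active edges of $E_i$ to $Q$. Then, while $|Q|>B/s_i$, perform a thinned round and drop the inactive edges from $Q$.
> 2. Run Algorithm 1 on $Q$.
> 3. Treat the edges set aside one at a time, matching each if it is still active.

In stage $i$, an edge of $Q$ has *rate* $x(e)=2$, and an active edge of $E_{i+j}$ with $j\ge1$ has rate $x(e)=j^{-4}$. In a *thinned round*, each of these edges independently draws a Poisson number of *tickets*, with mean $x(e)$, each carrying a uniform weight. An edge is matched if it holds the heaviest ticket at each of its vertices.

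The output is a maximal matching. The pool has at most $B$ pins at the end of a stage, and hence at most $2B$ pins at any time.

**Theorem 3.** *On a CREW PRAM with unit-cost arithmetic on random reals, Algorithm 2 computes a maximal matching in $O((\log m+\log n)\log m)$ time and $O(\kappa)$ work w.h.p.*

**Claim 3.** *There are $O(\log m)$ thinned rounds w.h.p.*

*Proof.* Ignore the edges set aside and repeat the proof of Claim 2, counting each edge with its rate. Put $D(e)=\sum_{f\in N(e)}x(f)$ and $\Phi=\sum_ex(e)D(e)$. Let $h(e)$ be the largest ticket weight in $N(e)$, or $0$ if there is no ticket, and define $S(e)$ as before.

Step (i) becomes $\sum_e\sum_{f\in S(e)}x(e)x(f)\le\Phi/2$. Step (ii) holds unless $N(e)$ has no ticket, which has probability $\exp(-D(e))$. For step (iii), condition on the tickets outside $N(e)$ and on the set of ticket weights inside it. This fixes $S(e)$, and the heaviest ticket belongs to $f$ with probability $x(f)/D(e)$. Therefore
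$$\mathbb E\,\Phi'\le\Phi/2+\sum_ex(e)D(e)\exp(-D(e)).$$

Pool edges have $D(e)\ge2$, so they contribute at most $\exp(-2)\Phi<0.14\,\Phi$ to the sum. Whenever a round is performed, $|E_{i+j}|\le B/s_i<|Q|\le\Phi/4$. Since $D\exp(-D)\le\exp(-1)$, the other edges contribute at most
$$\exp(-1)\,\frac\Phi4\sum_{j\ge1}j^{-4}<0.1\,\Phi.$$
Thus $\mathbb E\,\Phi'\le\frac34\Phi$.

A change of stage multiplies each rate by at most $16$, so it does not increase $\Phi/256^i$. This quantity starts below $4m^2$ and is at least $4/256^L$ whenever a round is performed. Hence more than $t$ rounds occur with probability at most $m^2\,256^L(3/4)^t$. Since $L=O(\log m)$, the claim follows. ∎

Section 5 completes the proof of Theorem 3.

**Extension to Constant-Time Rounds.** Concurrent sums can replace maximum finding altogether. Let $w(e)=4^i$ with probability $2^{-i}$, for $1\le i\le\lceil\log m\rceil+2$, and let $w(e)=0$ otherwise. Such a weight is drawn by a lookup in a table of size $O(m)$. Every vertex sums the weights of its active edges. An edge is matched if it holds more than half of the sum at each of its vertices. These edges are disjoint, and a round takes constant time and $O(\kappa)$ work.

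**Theorem 4.** *On the Sum-CRCW PRAM, this majority variant computes a maximal matching in $O(\log m)$ time and $O(\kappa\log m)$ work w.h.p.*

*Proof.* We first show that among any $k\le m$ weights, one exceeds the sum of the others with probability at least $1/32$. Choose $i$ with $4k\le2^i<8k$. Since $\mathbb E\min\{w,4^i\}\le3\cdot2^i$, Markov's inequality shows that $k-1$ weights sum to less than $4^i$ with probability at least $1/4$. The remaining weight equals $4^i$ with probability $2^{-i}$. Summing over the $k$ disjoint choices gives at least $k2^{-i}/4>1/32$.

Let $R(e)$ consist of those $f\in N(e)$ for which the largest weight in $N(e)$ exceeds the sum of all other weights in $N(e)\cup N(f)$. For intersecting $e$ and $f$, we have $f\in R(e)$ or $e\in R(f)$ with probability at least $1/32$. So $\mathbb E\sum_e|R(e)|\ge\Phi/64$, with $\Phi$ as in Claim 2.

If the heaviest edge of $N(e)$ lies in $R(e)$, it is matched and $e$ becomes inactive. Shuffling the weights inside $N(e)$ does not change $R(e)$, so this has probability $\mathbb E|R(e)|/|N(e)|$. Hence $\mathbb E\,\Phi'\le\frac{63}{64}\Phi$, and we finish as in Theorem 1. ∎

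## 5 Implementation Details

This section concerns Theorem 3 only. We use three standard CREW primitives [17, 18]: segmented prefix operations, merging of sorted arrays, and stable sorting with keys from a range of size $\log^{O(1)}m$. On $N$ items, each takes $O(\log N+\log m)$ time and $O(N+\log^{O(1)}m)$ work. The additive terms in the work total $\log^{O(1)}m=O(\kappa)$, so we omit them.

**Batches and Pool.** Each set of edges is stored together with its pins, sorted by vertex. Stable sorting forms all batches in this format with $O(\kappa)$ work. Adding a batch to the pool, or dropping inactive edges from it, takes $O(B)$ work.

**Drawing Tickets.** Scanning every batch in every round would be too expensive, so tickets are drawn in advance. A *$j$-sample* of a batch is a draw of tickets at rate $j^{-4}$ for all its edges, active or not. A *refill* of a batch produces $j^2$ independent $j$-samples for every $j\le L$.

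To perform a refill, represent the samples by disjoint subintervals of $[0,2]$, each as long as its rate. They fit because $\sum_jj^{-2}<2$. Every edge $e$ throws $K_e$ uniform points into $[0,2]$, where $K_e$ is Poisson with mean $2$. A point in an interval is a ticket in that sample and receives a fresh weight.

The number $K_e$ is drawn in $O(K_e+1)$ steps, by multiplying uniform numbers until the product falls below $\exp(-2)$. A table with cells of width $L^{-4}$ locates a point in constant time. Finally, copy every pin once per ticket of its edge, and sort the copies stably by sample. The work is $O(B+Z)$, where $Z=\sum_e|e|K_e$.

In every round, the pool draws its tickets in the same way, as one sample occupying all of $[0,2]$. We count this as a refill too. A refill involves at most $2B$ pins, and $\exp(y)-1\le2y$ on $[0,1]$. So, whatever happened before,
$$\mathbb E\exp\frac Z{2B}=\exp\Big(2\sum_e\Big(\exp\frac{|e|}{2B}-1\Big)\Big)\le\exp(4).$$
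By Markov's inequality, the first $r$ refills have total work $O((r+\log m)B)$ w.h.p.

**Performing a Round.** In stage $i$, take an unused $j$-sample from each $E_{i+j}$. Batches that have none left are first refilled, in parallel. These decisions never depend on the contents of unused samples, so the tickets have the required distribution.

Discard the tickets of inactive edges. Within each sample, find the heaviest ticket at each vertex by a segmented maximum. The at most $L$ samples then take turns resetting, and afterwards updating, the shared cells $T[v]$, so all writes are exclusive. Each ticket now tests whether it won at all its vertices. The work is linear in the size of the samples and is charged to their refills.

*Proof of Theorem 3.* Charge $j^{-2}$ for using a $j$-sample. A round is charged less than $2$, and a batch accumulates a charge of at least $1$ between consecutive refills. So $t$ rounds cause at most $L+3t$ refills, including those of the pool. By Claim 3, step 1 of Algorithm 2 takes $O(B\log m)=O(\kappa)$ work w.h.p.

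All the numbers $K_e$ are $O(\log m)$ w.h.p., by the Poisson tail bound and a union bound. So each round and each change of stage takes $O(\log\kappa)$ time.

Step 2 takes $O(\log m)$ rounds w.h.p. by Claim 2, each with $O(B)$ work and $O(\log\kappa)$ time. Step 3 treats $O(\log m)$ edges, each with $O(|e|)$ work and $O(\log\kappa)$ time. Since $\log\kappa\le\log m+\log n$, the theorem follows. ∎

## 6 Conclusion

The round bound for local max follows from one inequality that holds for all weights and one symmetry. Together with a single tournament loop, this proves the main theorem of [1]. For modified algorithms, the same argument gives linear work on the CREW PRAM with unit-cost random reals, and constant-time rounds on the Sum-CRCW PRAM. We have not evaluated either variant experimentally.
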